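# Quantile Treatment Effects with Few Control Units: The Exact Threshold for Oracle Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quantile treatment effect on a single treated unit in a quantile factor model with $N$ control units and $T$ periods. Xu and Zheng (2025) obtain the normal limit of the infeasible regression on the true factors when $N\propto T$ and the control densities have ten derivatives. We show that, if the error distribution functions have smoothness $s>1$ at the quantile of interest, this limit is attainable uniformly over the model if and only if $T/(N\log N)^s\to0$. When $N$ grows at least as a power of $T$, the minimax rate is $T^{-1/2}+(N\log N)^{-s/2}$. A new corrected estimator attains both results, with unknown loadings and with error distributions that may differ in every cell of the panel. We also construct confidence bands that are simultaneous across quantiles.

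## 1 Introduction

Synthetic control methods use untreated units to learn the common shocks that affect a treated unit. Xu (2017) models these shocks as latent factors. Xu and Zheng (2025) extend this approach to the quantile treatment effect on the treated (QTT). They estimate the quantile factor model of Chen, Dolado and Gonzalo (2021) from the controls, and then run a quantile regression of the treated outcome on the estimated factors. Their Theorem 2 states that a smoothed version of this estimator has the *oracle* limit, meaning the limit that would arise with observed factors. It requires $N\propto T$ and at least ten derivatives of the control densities. They leave inference across quantiles open.

Credible controls are often scarce even when the time series is long. This paper determines how many are needed. If the error distribution functions have smoothness $s>1$ at the quantile, the oracle limit is uniformly attainable exactly when
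$$\frac{T}{(N\log N)^s}\to0. \tag{1.1}$$
Densities with ten bounded derivatives have $s=11$, so $N=T^{1/11}$ suffices. Lipschitz densities have $s=2$, so $N=\sqrt T$ suffices. When $N\propto T$, any Hölder continuous density will do. We also find the minimax rate, including its logarithmic factor, and give simultaneous bands under a slightly stronger condition than (1.1).

The difficulty is that each factor is estimated with error $N^{-1/2}$. This error enters a discontinuous score, and its law depends on $N$ unknown distributions, each observed once. We therefore estimate each factor by a random *signed measure*, whose expectation follows a noise-free Newton iteration. This removes bias to all orders below $s$. A second iteration removes the bias from the loadings.

Existing distribution theory mostly concerns much wider panels. For mean factors, Bai and Ng (2006) obtain oracle inference when $\sqrt T/N\to0$, and Gonçalves and Perron (2014) derive the bias when $\sqrt T/N$ has a positive limit. For quantile factors, Chen and Feng (2026) allow certain weak factors, with $N$ and $T$ of the same order. Liu (2026) allows dependent errors and gives minimax rates for the common component. Chiang and Wu (2026) and Chiang, Galvao, Wei and Wu (2026) correct the leading bias in quantile regressions with additive fixed effects. Bonhomme, Jochmans and Weidner (2024) construct higher-order orthogonal moments, mainly in likelihood models. For $s>2$, condition (1.1) allows $\sqrt T/N$ to diverge polynomially. We know of no earlier oracle result for the QTT in that range, and of no earlier lower bound for this problem.

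Several of our ingredients are borrowed. Kernels with compactly supported Fourier transforms come from deconvolution (Stefanski and Carroll, 1990); see Wang, Stefanski and Zhu (2012) and Dattner, Reiß and Trabs (2016) for measurement error corrections in quantile problems. Estimating a product of means by a product of independent estimates is classical. The logarithmic gain and the use of two indistinguishable priors follow the pattern of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

Section 2 presents the model and the estimator, Section 3 the theory, and Section 4 the conclusions. Proofs are in the Appendix.

## 2 Framework

### 2.1 Model

Unit $1$ is treated after period $T_0$, and units $2,\dots,N+1$ are controls. Let $d_{it}=\mathbf 1(i=1,t>T_0)$. At a quantile $\tau\in(0,1)$, the model of Xu and Zheng (2025) is
$$y_{it}=\delta_0d_{it}+\lambda_{0i}'f_{0t}+\epsilon_{it},\qquad H_{it}(0)=\tau, \tag{2.1}$$
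where $H_{it}$ is the distribution function of $\epsilon_{it}$ and $\delta_0$ is the QTT. The loadings and factors are nonrandom vectors in $\mathbb R^r$, and $r$ is known. All of these objects may depend on $\tau$.

Write $w_{0t}=(f_{0t}',d_{1t})'$, $\psi_\tau(u)=\tau-\mathbf 1(u\le0)$, $\rho_\tau(u)=u\psi_\tau(u)$ and $L=\log T$.

### 2.2 Estimation

If $N>T$, keep $T$ randomly chosen controls. In the algorithms, $N$ is the number kept. The tuning constants are an integer $G$, a number $\kappa>0$, and the bound $B$ of Assumption 1. Set
$$b=(\kappa N\log N)^{-1/2},\qquad a=N^{-1/(4r+100)}.$$
Random selections are made afresh, independently of the data. Minimizers are chosen measurably, and the inverse of a singular matrix is read as the identity.

#### 2.2.1 Estimating Common Factors

Fix an even $C^\infty$ function $\chi:\mathbb R^r\to[0,1]$ that equals one near zero and is supported in the unit ball. For a finite family $v=(v_j)$ in $\mathbb R^r$, define the real function
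$$\mathcal K_v(u)=(2\pi)^{-r}\int\chi(b\omega)e^{-\mathrm i\omega'u}\prod_j(1+\mathrm i\omega'v_j)\,d\omega. \tag{2.2}$$
It integrates to one and is concentrated near $\sum_jv_j$. It is also *affine in each $v_j$*. For independent random vectors $v_j$, we therefore have $\mathbb E\mathcal K_v=\mathcal K_{\mathbb Ev}$.

**Algorithm 1 (Signed Newton Iteration).** The inputs are a unit $i$, a period $t$ and working loadings $\ell_2,\dots,\ell_{N+1}$.

*Step 1:* From the controls other than $i$, draw disjoint random groups $\mathcal G_0,\dots,\mathcal G_G$ of size $n=\lfloor N/(G+2)\rfloor$.

*Step 2:* Let $\tilde f_{it}$ minimize $\sum_{j\in\mathcal G_0}\rho_\tau(y_{jt}-\ell_j'f)$. Put
$$\hat\Psi=\frac1{2an}\sum_{j\in\mathcal G_0}\ell_j\ell_j'\mathbf 1(|y_{jt}-\ell_j'\tilde f_{it}|\le a),\qquad v_j(x)=\frac1n\hat\Psi^{-1}\ell_j\psi_\tau(y_{jt}-\ell_j'x).$$

*Step 3:* Let $\mu_0$ be the point mass at $\tilde f_{it}$. For $g=1,\dots,G$, let $\mu_g$ have the signed density
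$$z\mapsto\int\mathcal K_{(v_j(x))_{j\in\mathcal G_g}}(z-x)\,\mu_{g-1}(dx).$$

*Step 4:* Return $\tilde f_{it}$, the measure $\mu_{it}=\mu_G$, and the corrected score
$$\hat\psi_{it}(\beta)=\int\psi_\tau(y_{it}-\lambda'z-\delta d_{it})\,\mu_{it}(dz),\qquad\beta=(\lambda',\delta)'.$$

For a control unit, $\delta$ plays no role and we write $\hat\psi_{it}(\lambda)$.

#### 2.2.2 Estimating the Loadings

Let $K=\lceil L^3\rceil$. Draw disjoint random sets of periods $\mathcal S_0,\dots,\mathcal S_K$, each of size $T_*=\lfloor T/L^{10}\rfloor$. The remaining periods form $\mathcal S$, so $|\mathcal S|/T=1-O(L^{-7})$.

**Algorithm 2 (Corrected Loadings).**

*Step 1:* Minimize $\sum_{i\ge2}\sum_{t\in\mathcal S_0}\rho_\tau(y_{it}-\lambda_i'f_t)$ subject to $|\lambda_i|,|f_t|\le B$. Call the solution $(\bar\Lambda,\bar F)$.

*Step 2:* For each control, let $\ell_i^{(0)}$ minimize $\sum_{t\in\mathcal S_0}\rho_\tau(y_{it}-\lambda'\bar f_t)$ over $\lambda\in\mathbb R^r$.

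*Step 3:* For $k=1,\dots,K$, run Algorithm 1 with loadings $\ell^{(k-1)}$ for all $i\ge2$ and $t\in\mathcal S_k$, and set
$$\ell_i^{(k)}=\ell_i^{(k-1)}+\frac1{LT_*}\sum_{t\in\mathcal S_k}\tilde f_{it}\,\hat\psi_{it}(\ell_i^{(k-1)}).$$

#### 2.2.3 Estimating the Quantile Treatment Effect

**Algorithm 3 (Corrected QTT).**

*Step 1:* Run Algorithm 1 with loadings $\ell^{(K)}$ for $i=1$ and each $t\in\mathcal S$. Put $\tilde w_t=(\tilde f_{1t}',d_{1t})'$.

*Step 2:* Let $\beta^{(0)}$ minimize $\sum_{t\in\mathcal S}\rho_\tau(y_{1t}-\tilde w_t'\beta)$, and define
$$\hat\Gamma=\frac1{2a|\mathcal S|}\sum_{t\in\mathcal S}\tilde w_t\tilde w_t'\mathbf 1(|y_{1t}-\tilde w_t'\beta^{(0)}|\le a),\qquad S(\beta)=\frac1{|\mathcal S|}\sum_{t\in\mathcal S}\tilde w_t\hat\psi_{1t}(\beta).$$

*Step 3:* Iterate $\beta^{(k+1)}=\beta^{(k)}+\hat\Gamma^{-1}S(\beta^{(k)})$ a total of $\lceil L\rceil$ times. The result is $\hat\beta$, and its last coordinate is $\hat\delta$.

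### 2.3 Inference

For $t\in\mathcal S$, let $\hat\xi_t(\tau)$ be the last coordinate of $\hat\Gamma^{-1}\tilde w_t\psi_\tau(y_{1t}-\tilde w_t'\hat\beta)$. Set it to zero for other $t$. We use the Newey and West (1987) estimator
$$\hat\Omega(\tau,\tau')=\frac1T\sum_{t,t'}\Big(1-\frac{|t-t'|}K\Big)_+\hat\xi_t(\tau)\hat\xi_{t'}(\tau').$$
The pointwise 95% interval is $\hat\delta\pm1.96\{\hat\Omega(\tau,\tau)/T\}^{1/2}$.

For a band over $\mathcal T\subset(0,1)$, choose $T$ grid points in $\mathcal T$, with repetitions allowed, such that every $\tau\in\mathcal T$ is within $1/T$ of the grid. Define $\hat\delta(\tau)$ by the nearest grid point. Given the data, let $\hat c_p$ be the $p$-quantile of the maximum absolute coordinate of a centered Gaussian vector on the grid with covariance $\hat\Omega$. The band is $\hat\delta(\tau)\pm\hat c_p/\sqrt T$.

## 3 Asymptotic Theory

Fix $s>1$, $\nu\in(0,1)$ and $B\ge1$, and let $m=\lceil s\rceil-1$.

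**Assumption 1 (Strong Factors and Boundedness).** $|\delta_0|,|\lambda_{0i}|,|f_{0t}|\le B$, and $N^{-1}\sum_{i\ge2}\lambda_{0i}\lambda_{0i}'\succeq I/B$.

**Assumption 2 (Smoothness at the Quantile).** For every $i\ge1$ and $t$, there is a polynomial $P_{it}(v)=\sum_{k=1}^mc_{itk}v^k$ with $|c_{itk}|\le B$ such that
$$|H_{it}(v)-\tau-P_{it}(v)|\le B|v|^s\quad\text{for }|v|\le1.$$
With $h_{it}=c_{it1}$, we have $h_{it}\ge1/B$ for $i\ge2$. Each $\epsilon_{1t}$ has a density bounded by $B$.

**Assumption 3 (Independent Control Errors).** The errors $\epsilon_{it}$ with $i\ge2$ are mutually independent and are independent of the sequence $(\epsilon_{1t})$.

**Assumption 4 (Weak Dependence).** The strong mixing coefficients of $(\epsilon_{1t})$ satisfy $\sum_{l\ge1}\alpha(l)^{1-\nu}\le B$.

**Assumption 5 (Identification and Variance).** $\Gamma_T\succeq I/B$ and $\Sigma_T\succeq I/B$, where
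$$\Gamma_T=\frac1T\sum_th_{1t}w_{0t}w_{0t}',\qquad\Sigma_T=\operatorname{Var}\Big(T^{-1/2}\sum_tw_{0t}\psi_\tau(\epsilon_{1t})\Big).$$

Let $\mathcal P$ be the class of models (2.1) that satisfy Assumptions 1–5. Limits are taken as $T\to\infty$, with $N$ depending on $T$.

Assumption 2 requires no moments. Compared with Xu and Zheng (2025), we do not need distinct eigenvalues, stationarity, or equal error laws before and after treatment. We state two conditions that are absent from their list: the treated errors are independent of the control errors, and their distribution is also smooth at the quantile. Their proof of Theorem 2 uses versions of both. It integrates over the treated errors with the estimated factors held fixed, and it expands $H_{1t}$ with a quadratic remainder.

Let $\xi_t$ be the last coordinate of $\Gamma_T^{-1}w_{0t}\psi_\tau(\epsilon_{1t})$. The oracle variance $\Omega_T=\operatorname{Var}(T^{-1/2}\sum_t\xi_t)$ is the last diagonal entry of $\Gamma_T^{-1}\Sigma_T\Gamma_T^{-1}$.

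**Theorem 1.** *There is an integer $G_0(r,s)$ with the following property. Let $G\ge G_0$, and let $\kappa>0$ be small enough, depending on $(r,s,\nu,B,G)$. If $N\ge T^{a_0}$ for some fixed $a_0>0$, then for some $C<\infty$,*
$$\inf_{\mathbb P\in\mathcal P}\mathbb P\bigg[\Big|\hat\delta-\delta_0-\frac1T\sum_{t=1}^T\xi_t\Big|\le C\Big\{(N\log N)^{-s/2}+\frac1{\sqrt T\log T}\Big\}\bigg]\to1. \tag{3.1}$$

These tuning constants are used from now on.

**Theorem 2.** *If $T/(N\log N)^s\to0$, then*
$$\sup_{\mathbb P\in\mathcal P}\sup_z\Big|\mathbb P\big[\sqrt{T/\Omega_T}\,(\hat\delta-\delta_0)\le z\big]-\Phi(z)\Big|\to0. \tag{3.2}$$

If $\Omega_T\to\Omega$, this is the $\mathcal N(0,\Omega)$ limit in Theorem 2 of Xu and Zheng (2025). The next result shows that neither the rate nor the growth condition can be improved.

**Theorem 3.** *Let $T_0/T$ converge to a point in $(0,1)$, and let $N\ge\max(r,2)$. Let $B$ be large enough, depending on that limit and on $(\tau,r,s)$.*

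*(i) If $N\ge T^{a_0}$ for some $a_0>0$, there is $c>0$ such that*
$$\liminf_{T\to\infty}\ \inf_{\check\delta}\sup_{\mathbb P\in\mathcal P}\mathbb P\big[|\check\delta-\delta_0|\ge c\{T^{-1/2}+(N\log N)^{-s/2}\}\big]\ge\tfrac14,$$
*where the infimum is over all estimators, including randomized ones.*

*(ii) If $T/(N\log N)^s$ does not tend to zero, no estimator satisfies (3.2).*

The proof uses known loadings and i.i.d. Gaussian errors for the treated unit. Neither restriction would therefore relax (1.1).

Simultaneous inference needs one more condition.

**Assumption 6 (Uniformity across Quantiles).** (i) $\alpha(l)\le e^{-l/B}$. (ii) Assumptions 1–5 hold at every $\tau\in\mathcal T$ with the same $(s,\nu,B)$, the rank $r(\tau)$ is bounded, and $\delta_0(\cdot)$ is $B$-Lipschitz on $\mathcal T$.

**Theorem 4.** *(i) Under the conditions of Theorem 2, (3.2) remains true with $\hat\Omega(\tau,\tau)$ in place of $\Omega_T$.*

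*(ii) Under Assumption 6, if $T\log T/(N\log N)^s\to0$, then for every $p\in(0,1)$,*
$$\mathbb P\Big[\sup_{\tau\in\mathcal T}\sqrt T\,|\hat\delta(\tau)-\delta_0(\tau)|\le\hat c_p\Big]\to p.$$

The factors and loadings need not be continuous in $\tau$. The factors must be uniformly strong, however, so $\mathcal T$ must exclude quantiles at which a factor is present but nearly vanishes.

## 4 Conclusions

The number of controls needed for oracle inference on the QTT is determined by the smoothness of the errors through the exact condition (1.1). It can be a small power of $T$.

The results have several limits. They concern a new estimator, and make no claim about the plug-in estimators of Xu and Zheng (2025). The construction shows what is attainable asymptotically. Its group and fold sizes were chosen for the proofs and require very large samples, so we make no finite-sample claim. Finally, weak factors and dependent control errors are not covered.

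## Appendix A: Proofs

All bounds hold for large $T$, uniformly over $\mathcal P$. An event holds *w.h.p.* if its probability is $1-O(T^{-D})$ for every $D$. Polynomially many such events may be intersected. An event is *likely* if its probability tends to one and, under Assumption 6(i), it holds w.h.p.

By Hoeffding's inequality, an average of $n$ bounded terms is within $CL/\sqrt n$ of its mean w.h.p. This applies to independent terms and to sampling without replacement. Assumptions 2 and 5 give $T^{-1}\sum_tf_{0t}f_{0t}'\succeq I/B^2$. Hence, w.h.p., the retained loadings and the factors in each $\mathcal S_k$ have normalized Gram matrices bounded below. We condition on such selections unless stated otherwise.

In the upper bounds we may thus assume $T^{a_0}\le N\le T$. Indeed, if $N$ has been reduced to $T$, then $b^s=o(T^{-1/2}/L)$. Every positive power of $N$ now dominates every power of $L$. Put
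$$s_*=\min(s-1,1),\qquad\varrho=a^2,\qquad\vartheta=a^{s_*},\qquad e_T=b^s+T^{-1/2}/L.$$
Let $G_1=\lceil s(4r+100)/s_*\rceil$, so that $\vartheta^{G_1}\le N^{-s}\le b^s$. We take $G_0=(m+1)G_1$.

Since $H_{it}$ is bounded, Assumption 2 implies, for all real $v$,
$$|H_{it}(v)-\tau-P_{it}(v)|\lesssim|v|^s,\qquad|H_{it}(v)-\tau|\lesssim\min(1,|v|). \tag{A.1}$$

A *rotation* is a parametrization $\lambda_i=R'\lambda_{0i}$, $f_t=R^{-1}f_{0t}$ with $R$ and $R^{-1}$ bounded. For an $N\times r$ matrix $\Delta$ with rows $\Delta_j'$, let $\|\Delta\|=\max_j|\Delta_j|$ and
$$\Psi_t=\frac1N\sum_{j\ge2}h_{jt}\lambda_j\lambda_j',\qquad D_t(\Delta)=\Psi_t^{-1}\frac1N\sum_{j\ge2}h_{jt}\lambda_j\Delta_j'f_t.$$

**Lemma 1.** *Let $V=\sum_jv_j$ and $Q=\sum_j|v_j|^2$. For every $q\ge0$ and every polynomial $\varphi$,*
$$\int|\mathcal K_v(u)|\Big(1+\frac{|u-V|}b\Big)^qdu\le C_qe^{2rQ/b^2}, \tag{A.2}$$
$$\int\varphi(x+u)\mathcal K_v(u)\,du=\Big[\prod_j(1+v_j'\nabla)\varphi\Big](x). \tag{A.3}$$

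**Proof.** We have $b^r\mathcal K_v(V+bu)=(2\pi)^{-r}\int\chi(\theta)\Xi(\theta)e^{-\mathrm i\theta'u}d\theta$, where
$$\Xi(\theta)=\prod_j(1+\mathrm i\theta'v_j/b)e^{-\mathrm i\theta'v_j/b}.$$
For complex $z$, $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$. Thus $|\Xi(\theta)|\le\exp\{|\theta|^2Q/(2b^2)\}$ on $\mathbb C^r$. Cauchy's estimates on unit polydiscs bound each derivative of $\chi\Xi$ by a constant times $e^{2rQ/b^2}$. Integration by parts gives (A.2).

The Fourier transform of $\mathcal K_v$ equals $\prod_j(1+\mathrm i\omega'v_j)$ near zero. Differentiating at zero gives (A.3). ∎

**Lemma 2.** *Let $U_t$ be independent random elements, independent of $(\epsilon_{1t})$. Let $Y_t$ be a function of $(\epsilon_{1t},U_t)$, and put $\bar Y=|\mathcal S|^{-1}\sum_{\mathcal S}(Y_t-\mathbb EY_t)$.*

*(i) If $|Y_t|\lesssim1$, then $\mathbb E\bar Y^2\lesssim1/T$, and $|\bar Y|\le L/\sqrt T$ is likely.*

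*(ii) If $|Y_t|\lesssim M$ and $\mathbb E|Y_t|\lesssim M\varrho$, with $1\le M\le\varrho^{-\nu/4}$, then $\mathbb E\bar Y^2\lesssim M^2\varrho^\nu/T$. Under Assumption 6(i), $|\bar Y|\le T^{-1/2}/L$ w.h.p.*

**Proof.** Given the treated errors, past and future events of $(\epsilon_{1t},U_t)$ are independent. Their conditional probabilities are $[0,1]$-valued functions of the past and future treated errors, respectively. The joint sequence therefore has mixing coefficients at most $\alpha(l)$.

The lag-$l$ covariance is thus $O(\alpha(l))$ in (i). In (ii), it is $O(M^2\min\{\alpha(l),\varrho\})=O(M^2\varrho^\nu\alpha(l)^{1-\nu})$, and each variance is $O(M^2\varrho)$. Summation gives both second-moment bounds.

Under Assumption 6(i), use Theorem 2 of Merlevède, Peligrad and Rio (2009). For $T$ centered, geometrically mixing variables bounded by $M$, it bounds the probability that their sum exceeds $x$ in absolute value by
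$$\exp\{-cx^2/(Tv^2+M^2+xML^2)\},$$
where $v^2=\sup_t\{\operatorname{Var}Y_t+2\sum_{t'>t}|\operatorname{Cov}(Y_t,Y_{t'})|\}$. This gives both w.h.p. statements. ∎

**Lemma 3.** *Let $y_j=z_j'\theta_0+\epsilon_j$ for $j\le n$, with $\theta_0$ and $z_j$ bounded, nonrandom and of dimension at most $r+1$. Suppose $J=n^{-1}\sum_jh_jz_jz_j'\succeq cI$. Let $\hat\theta$ be a quantile regression of $y_j$ on arbitrary random vectors $\hat z_j$ with $n^{-1}\sum_j|\hat z_j-z_j|\le e=o(1)$.*

*(i) For distinct control errors and $n\gtrsim N/L^{10}$, we have $|\hat\theta-\theta_0|^2\lesssim e+L/\sqrt n$ w.h.p.*

*(ii) For the treated errors on $\mathcal S$, the bound $|\hat\theta-\theta_0|^2\lesssim e+T^{-1/(r+4)}$ is likely.*

*(iii) In the same respective senses, if $\max_j|\hat z_j-z_j|+|\hat\theta-\theta_0|\le\varrho$, then*
$$(2an)^{-1}\sum_j\hat z_j\hat z_j'\mathbf 1(|y_j-\hat z_j'\hat\theta|\le a)=J+O(\vartheta).$$

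**Proof.** We use the identity
$$\mathbb E\{\rho_\tau(\epsilon_j-v)-\rho_\tau(\epsilon_j)\}=\int_0^v\{H_j(x)-\tau\}dx. \tag{A.4}$$
By (A.1), the expected average excess loss with regressors $z_j$ is at least $c|\theta-\theta_0|^2$ in a fixed neighborhood of $\theta_0$.

Let $U$ be the largest deviation of the empirical excess loss from its mean over $|\theta-\theta_0|\le1$. Its summands are bounded and Lipschitz in $\theta$. In (i), a $1/T$-net and Hoeffding's inequality give $U\lesssim L/\sqrt n$. In (ii), take a net of mesh $u=T^{-1/(r+4)}$. By Lemma 2(i), $\mathbb P(U>Cu)\lesssim u^{-(r+3)}/T=u$, and under Assumption 6(i) we have $U\lesssim u$ w.h.p.

Replacing $z_j$ by $\hat z_j$ changes the excess loss by $O(e)$. That loss is therefore positive on a sphere of radius $C(e+U)^{1/2}$ about $\theta_0$. Convexity proves (i) and (ii).

For (iii), the indicator lies between $\mathbf 1(|\epsilon_j|\le a-C\varrho)$ and $\mathbf 1(|\epsilon_j|\le a+C\varrho)$. Both have mean $2ah_j+O(\varrho+a^{1+s_*})$. The total error is $O(\varrho/a+a^{s_*}+L/(a\sqrt n))=O(\vartheta)$. ∎

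The next lemma is the main step.

**Lemma 4.** *Fix $i$, $t$, a rotation, and nonrandom loadings $\ell_j=\lambda_j+\Delta_j$ with $\|\Delta\|\le N^{-1/10}$. There is $C_0$, not depending on $\kappa$, such that the following holds if $M:=N^{C_0\kappa}\le\varrho^{-1/2}$.*

*There is an event $\mathcal E$, determined by the groups and the errors in $\mathcal G_0$, that holds w.h.p. On it, $|\tilde f_{it}-f_t|\lesssim N^{-1/20}$ and $|\mu_{it}|(\mathbb R^r)\lesssim M$. Also,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int|z-f_t|\,|\mu_{it}|(dz)\Big]\lesssim M\varrho. \tag{A.5}$$
*Put $w=(f_t',d_{it})'$, $\tilde w=(\tilde f_{it}',d_{it})'$ and $\beta_0=(\lambda_i',\delta_0)'$. For $|\beta-\beta_0|\le\varrho$, the vector*
$$X_{it}(\beta)=\mathbf 1_{\mathcal E}\{\tilde w\hat\psi_{it}(\beta)-w\psi_\tau(\epsilon_{it})\}$$
*satisfies $|X_{it}|\lesssim M$, $\mathbb E|X_{it}|\lesssim M\varrho$, and*
$$\mathbb EX_{it}(\beta)=-h_{it}w\{w'(\beta-\beta_0)-\lambda_i'D_t(\Delta)\}+O(b^s+\vartheta\|\Delta\|+\vartheta|\beta-\beta_0|). \tag{A.6}$$

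**Proof.** Drop the index $t$, and write $D=D_t(\Delta)$ and $e=b^s+\vartheta\|\Delta\|$. Let $\mathcal E$ be the event that $|\tilde f-f|\le CN^{-1/20}$, that $|\hat\Psi-\Psi|\le C\vartheta$, and that every group satisfies
$$\frac1n\sum_{\mathcal G_g}h_j\ell_j\ell_j'=\Psi+O(\vartheta),\qquad\frac1n\sum_{\mathcal G_g}h_j\ell_j\Delta_j'f=\Psi D+O(\vartheta\|\Delta\|).$$
It holds w.h.p. by Hoeffding's inequality and Lemma 3. Work on $\mathcal E$, and let $\mathbb E_0$ condition on the groups and the errors in $\mathcal G_0$. We express all measures and all $v_j$ in the coordinate $u=x-f$.

*Step 1: The mean recursion.* Each $\mu_g$ has mass one. The groups use independent errors, and (2.2) is affine in each $v_j$. Hence $\bar\mu_g=\mathbb E_0\mu_g$ obeys the recursion of Algorithm 1 with $v_j$ replaced by
$$\bar v_j(u)=-n^{-1}\hat\Psi^{-1}\ell_j\{H_j(\ell_j'u+\Delta_j'f)-\tau\}.$$
Fubini's theorem applies by (A.2). By (A.1),
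$$n|\bar v_j(u)|\lesssim\min(1,|u|+\|\Delta\|). \tag{A.7}$$
Put $p_j(u)=-n^{-1}\hat\Psi^{-1}\ell_jP_j(\ell_j'u)$ and $\omega(u)=|u|^s+\|\Delta\|(|u|+\vartheta)$. Expanding $P_j$ in (A.1) gives
$$\bar v_j(u)=p_j(u)-n^{-1}\hat\Psi^{-1}h_j\ell_j\Delta_j'f+O(\omega(u)/n). \tag{A.8}$$
The Newton map $\mathcal N_g(u)=u+\sum_{j\in\mathcal G_g}\bar v_j(u)$ therefore satisfies
$$\mathcal N_g(u)=A_gu+q_g(u)-D+O(\omega(u)). \tag{A.9}$$
Here $A_g=I-\hat\Psi^{-1}n^{-1}\sum_{\mathcal G_g}h_j\ell_j\ell_j'=O(\vartheta)$. The polynomial $q_g$ has bounded coefficients and only terms of degrees $2,\dots,m$. Using (A.9) for $|u|\le1$ and (A.7) otherwise, we obtain
$$|\mathcal N_g(u)|\lesssim\vartheta|u|+|u|^{1+s_*}+\|\Delta\|. \tag{A.10}$$

*Step 2: Size of the random measure.* Since $|v_j|\lesssim1/n$, we have $Q/b^2\le C\kappa\log N$ in Lemma 1. Choose $C_0$ so that $e^{2rQ/b^2}\le M^{1/G}$. Each step then multiplies total variation by at most $CM^{1/G}$.

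Independence and (A.7) give $\mathbb E_0|u+\sum_jv_j(u)|\lesssim|u|+\varrho$. By (A.2), each step also multiplies $\mathbb E_0\int(|u|+\varrho)\,d|\mu_g|$ by at most $CM^{1/G}$. This proves the total variation bound and (A.5).

*Step 3: Localization of the mean measure.* Let $\sigma_g=\vartheta^g\varrho+b+\|\Delta\|\le3\varrho$. We claim that, for every $q\ge0$,
$$\int(1+|u|/\sigma_g)^q\,d|\bar\mu_g|\le C_q. \tag{A.11}$$
This holds for $g=0$. For the induction, put $W=1+|u|/\sigma_g$. Since $\sigma_g^{s_*}\lesssim\vartheta$ and $\vartheta\sigma_g\le\sigma_{g+1}$, (A.10) gives $|\mathcal N_{g+1}(u)|\lesssim\sigma_{g+1}W^2$.

Consider the exponential factor in (A.2), evaluated at $\bar v(u)$. If $|u|\le\varrho^{1/2}$, it is at most $\exp(C\varrho\log N)=O(1)$, by (A.7). Otherwise it is at most $M\le\varrho^{-1/2}\le3W$. As $b\le\sigma_{g+1}$,
$$\int|\mathcal K_{\bar v(u)}(z-u)|(1+|z|/\sigma_{g+1})^qdz\lesssim W^{2q+1}.$$
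Integrating against $|\bar\mu_g|$ proves (A.11).

For $g\ge G_1$ we have $\sigma_g\lesssim b+\|\Delta\|$. Also, $\|\Delta\|^s\le\vartheta\|\Delta\|$. Therefore
$$\int\{\omega(u)+|u|^q\}\,d|\bar\mu_g|\lesssim e\qquad(g\ge G_1,\ q\ge s). \tag{A.12}$$

*Step 4: Contraction of the moments.* Let $V_{g,l}$ be the largest value of $|\int u^{\mathbf k}d\bar\mu_g|$ over monomials of degree $l$. Fix a monomial with $2\le l\le m$. By (A.3),
$$\int z^{\mathbf k}d\bar\mu_{g+1}=\int\mathcal Q(u,\bar v(u))\,d\bar\mu_g,\qquad\mathcal Q(u,v)=\Big[\prod_j(1+v_j'\nabla_z)z^{\mathbf k}\Big]_{z=u}.$$
The polynomial $\mathcal Q$ is a sum of products of $l$ coordinates of $u$ or of the $nv_j$. The absolute values of its coefficients have a bounded sum. For $|u|\le1$, (A.7) and (A.8) thus give
$$|\mathcal Q(u,\bar v(u))-\mathcal Q(u,p(u))|\lesssim(|u|+\|\Delta\|)(\|\Delta\|+|u|^s)\lesssim\omega(u).$$
For $|u|>1$, the difference is $O(|u|^{m^2})$, and $m^2\ge s$. By (A.12), its integral is $O(e)$.

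Because $p_j(0)=0$, the polynomial $\mathcal Q(u,p(u))$ has no terms of degree below $l$. Its degree and coefficients are bounded. Its part of degree $l$ differs from $(A_{g+1}u)^{\mathbf k}$ only by the terms in the expansion of the latter that repeat an index $j$. Those terms have total size $O(1/n)$, so the coefficients of degree $l$ are $O(\vartheta)$. Terms of degree above $m$ integrate to $O(e)$ by (A.12). Consequently,
$$V_{g+1,l}\lesssim\vartheta V_{g,l}+\sum_{l<l'\le m}V_{g,l'}+e\qquad(g\ge G_1).$$
Apply this first with $l=m$, then with $l=m-1$, and so on, using $G_1$ further steps for each degree. Since $\vartheta^{G_1}\le e$, we get $V_{g,l}\lesssim e$ for all $2\le l\le m$ and $g\ge mG_1$.

For such $g$, (A.9) and $|A_{g+1}D|\lesssim e$ give
$$\int u\,d\bar\mu_{g+1}+D=A_{g+1}\Big(\int u\,d\bar\mu_g+D\Big)+O(e).$$
After another $G_1$ steps,
$$\int u\,d\bar\mu_G=-D+O(e),\qquad V_{G,l}\lesssim e\quad(2\le l\le m). \tag{A.13}$$

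*Step 5: The score.* Put $x_0=w'(\beta-\beta_0)=O(\varrho)$. Then $\hat\psi_i(\beta)=\tau-\int\mathbf 1(\epsilon_i\le\lambda'u+x_0)\,d\mu_G$. The error $\epsilon_i$ is independent of $(\mathcal E,\tilde f,\mu_G)$. By (A.1), (A.12) and (A.13),
$$\mathbb E_0\hat\psi_i(\beta)=-\int P_i(\lambda'u+x_0)\,d\bar\mu_G+O(e+|x_0|^s)=-h_i(x_0-\lambda_i'D)+O(e+\vartheta|x_0|).$$
Now $\tilde w=w+O(\varrho)$ on $\mathcal E$, the event $\mathcal E$ holds w.h.p., and $\mathbb E[\mathbf 1_{\mathcal E}\psi_\tau(\epsilon_i)]=0$. This proves (A.6).

Finally, since $\mu_G$ has mass one, (A.1) and Step 2 give
$$\mathbb E_0|\hat\psi_i(\beta)-\psi_\tau(\epsilon_i)|\lesssim\mathbb E_0\int(|u|+|x_0|)\,d|\mu_G|\lesssim M\varrho.$$
The two bounds on $|X_{it}|$ follow. ∎

From now on, $\kappa$ is small enough that
$$M^{r+3}\le\varrho^{-\nu/2}. \tag{A.14}$$
Let $\Lambda_0$ and $\Lambda^{(k)}$ be the matrices with rows $\lambda_{0i}'$ and $\ell_i^{(k)\prime}$, for $i\ge2$.

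**Lemma 5.** *W.h.p., $\Lambda^{(K)}=\Lambda_0R+\Delta$ for a rotation $R$, with*
$$\|\Delta\|\lesssim b^s+L^6T^{-1/2},\qquad\max_t|D_t(\Delta)|\lesssim e_T.$$

**Proof.** Let $\Pi$ project onto the orthogonal complement of the columns of $\Lambda_0$. By Assumption 1, it is bounded in $\|\cdot\|$. Write $\Lambda^{(k)}=\Lambda_0R_k+\Delta^{(k)}$, with $\Delta^{(k)}=\Pi\Lambda^{(k)}$.

*Step 1: The starting value.* The parameter set in Step 1 of Algorithm 2 has a rowwise $1/T$-net of log-cardinality $O((N+T_*)L)$. By Hoeffding's inequality, the average excess loss is w.h.p. uniformly within $CL(N^{-1}+T_*^{-1})^{1/2}\lesssim L^6N^{-1/2}$ of its mean.

For a control, (A.4) is at least $cv^2$ on $|v|\le2B^2$, by Assumption 2 and monotonicity of $H_{it}$. With $F_0$ the true factors on $\mathcal S_0$, it follows that
$$\|\bar\Lambda\bar F'-\Lambda_0F_0'\|_F/\sqrt{NT_*}\lesssim L^3N^{-1/4}.$$
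The $r$th singular value of $\bar\Lambda\bar F'/\sqrt{NT_*}$ is therefore bounded below. The matrices $\bar\Lambda/\sqrt N$ and $\bar F/\sqrt{T_*}$ are bounded, so their $r$th singular values are also bounded below.

Set $W=\Lambda_0'\bar\Lambda(\bar\Lambda'\bar\Lambda)^{-1}$. Then $\|\bar F-F_0W\|_F/\sqrt{T_*}\lesssim L^3N^{-1/4}$, and both $W$ and $W^{-1}$ are bounded. Apply Lemma 3(i) to each control with the regressor matrix $\bar FW^{-1}$. This gives $\max_i|W\ell_i^{(0)}-\lambda_{0i}|\lesssim L^2N^{-1/8}$. Hence $R_0$ defines a rotation and $\|\Delta^{(0)}\|\le N^{-1/9}$.

Condition on the controls in $\mathcal S_0$, and let $(\lambda_i,f_t)$ refer to the rotation $R_0$.

*Step 2: The linear part.* Define matrices with rows
$$Z_{k,i}=\frac1{T_*}\sum_{\mathcal S_k}f_t\psi_\tau(\epsilon_{it}),\qquad(\mathcal H_k\Delta)_i=\frac1{T_*}\sum_{\mathcal S_k}h_{it}f_t\{f_t'\Delta_i-\lambda_i'D_t(\Delta)\}.$$
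W.h.p., $\max_k\|Z_k\|\lesssim L^6T^{-1/2}$. Use the inner product $\langle U,\Delta\rangle=N^{-1}\sum_iU_i'\Delta_i$, with norm $\|\cdot\|_2$. The operator $\mathcal H_k$ is self-adjoint, and
$$\langle\Delta,\mathcal H_k\Delta\rangle=\frac1{NT_*}\sum_{\mathcal S_k}\min_v\sum_ih_{it}(f_t'\Delta_i-\lambda_i'v)^2\asymp\|\Pi\Delta\|_2^2.$$
Thus $\mathcal H_k=\Pi\mathcal H_k\Pi$. Put $\eta=1/L$. On the range of $\Pi$,
$$\|(I-\eta\mathcal H_k)\Delta\|_2\le(1-c\eta)\|\Delta\|_2,\qquad\|(I-\eta\mathcal H_k)\Delta\|\le(1-c\eta)\|\Delta\|+C\eta\|\Delta\|_2.$$
The second bound uses $T_*^{-1}\sum_{\mathcal S_k}h_{it}f_tf_t'\succeq cI$ and $|D_t(\Delta)|\lesssim\|\Delta\|_2$. So $I-\eta\mathcal H_k$ contracts the norm $\|\Delta\|+(2C/c)\|\Delta\|_2$ by the factor $1-c\eta/2$. This norm is equivalent to $\|\cdot\|$, uniformly in $N$.

*Step 3: The recursion.* Suppose $\|\Delta^{(k-1)}\|\le N^{-1/10}$ and $|R_{k-1}-R_0|\le\varrho$. Condition on the earlier steps, and apply Lemma 4 with the rotation $R_{k-1}$.

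For each $i$, the $X_{it}$ with $t\in\mathcal S_k$ are independent. They are $O(M)$ and have variance $O(M^2\varrho)$. By Bernstein's inequality and (A.14), their average is w.h.p. within $e_T$ of its mean. Replacing $R_{k-1}$ by $R_0$ in the leading terms costs $O(\varrho\|Z_k\|+\varrho\|\Delta^{(k-1)}\|)$. Therefore
$$\Lambda^{(k)}-\Lambda^{(k-1)}=\eta\{Z_k-\mathcal H_k\Delta^{(k-1)}+E_k\},\qquad\|E_k\|\lesssim e_T+\vartheta\|\Delta^{(k-1)}\|. \tag{A.15}$$
Apply $\Pi$ and Step 2. As $\vartheta\to0$, we get, for a smaller $c$,
$$\|\Delta^{(k)}\|\lesssim(1-c\eta)^kN^{-1/9}+b^s+L^6T^{-1/2}. \tag{A.16}$$
The right side is $o(N^{-1/10})$. Summing (A.15) also gives $|R_k-R_0|\lesssim K\eta N^{-1/10}=o(\varrho)$. The supposition thus holds for all $k$ by induction. Since $(1-c\eta)^K\le e^{-cL^2}$, the first claim follows.

*Step 4: Averaging across controls.* Let $\mathcal U_k=(I-\eta\mathcal H_K)\cdots(I-\eta\mathcal H_{k+1})$. Unrolling (A.15) gives
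$$\Delta^{(K)}=\eta\sum_{k=1}^K\mathcal U_k\Pi Z_k+\mathcal U_0\Delta^{(0)}+\eta\sum_{k=1}^K\mathcal U_k\Pi E_k.$$
By Step 2 and (A.16), the last two terms have norm $O(e_T+\vartheta L^6T^{-1/2}+Ke^{-cL^2})=O(e_T)$.

Each coordinate of $D_t(\Delta)$ equals $\langle U,\Delta\rangle$ for some $U$ with $\|U\|_2\lesssim1$. Under the conditioning of Step 1, the $\mathcal U_k$ are nonrandom contractions in $\|\cdot\|_2$. Applied to the first term, this functional is therefore a weighted sum of the independent variables $\psi_\tau(\epsilon_{it})$. The squared weights sum to $O(K\eta^2/(NT_*))$. By Hoeffding's inequality, the sum is $O(L^7/\sqrt{NT})=O(e_T)$ w.h.p., for all $t$.

Changing the rotation from $R_0$ to $R=R_K$ changes $D_t(\Delta^{(K)})$ by $O(\varrho\|\Delta^{(K)}\|)=O(e_T)$. ∎

**Proof of Theorem 1.** Condition on the data used by Algorithm 2, on the event of Lemma 5, and use its rotation. Write $w_t$, $\beta_0$ and $\Gamma$ for the rotated regressors, coefficients and $\Gamma_T$. The variables $\xi_t$ do not depend on the rotation.

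The events $\mathcal E$ of Lemma 4 hold for all $t\in\mathcal S$ w.h.p. By Lemma 3, it is likely that
$$|\beta^{(0)}-\beta_0|\lesssim N^{-1/40}+T^{-1/(2r+8)}=o(\varrho),\qquad\hat\Gamma=\Gamma+O(L^{-7}).$$
Put $Z=T^{-1}\sum_{t\le T}w_t\psi_\tau(\epsilon_{1t})$. Apply Hoeffding's inequality to the random choice of $\mathcal S^c$, given the treated errors and before rotation. It shows that the corresponding average over $\mathcal S$ is w.h.p. within $CL|\mathcal S^c|^{1/2}/T=O(e_T)$ of $Z$. By Lemma 2(i), $|Z|\lesssim L/\sqrt T$ is likely.

We next show that it is likely that, for all $|\beta-\beta_0|\le\varrho$,
$$|S(\beta)-Z+\Gamma(\beta-\beta_0)|\lesssim e_T+L^{-2}|\beta-\beta_0|. \tag{A.17}$$
For fixed $\beta$, (A.6) and Lemma 5 give
$$\mathbb EX_{1t}(\beta)=-h_{1t}w_tw_t'(\beta-\beta_0)+O(e_T+\vartheta|\beta-\beta_0|).$$
By Lemma 2(ii) and Chebyshev's inequality, (A.17) fails at this $\beta$ with probability $O(M^2\varrho^\nu L^2)$.

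For each radius $x=2^{-j}\varrho$ with $0\le j\le\lceil\log_2T\rceil$, cover the ball of radius $x$ about $\beta_0$ by a net of mesh $\zeta=x/(ML^2)$. There are $O(L(ML^2)^{r+1})$ net points in all. Within distance $\zeta$ of a net point $(\lambda',\delta)'$, the function $S$ changes by at most a constant times the average of
$$Y_t=\mathbf 1_{\mathcal E}\int\mathbf 1\{|y_{1t}-\lambda'z-\delta d_{1t}|\le\zeta(1+|z|)\}\,|\mu_{1t}|(dz).$$
We have $Y_t\lesssim M$. The bounded density and (A.5) give $\mathbb EY_t\lesssim M\zeta=x/L^2$. By Lemma 2(ii), the average of $Y_t$ is $O(x/L^2+e_T)$, with the same failure probability as above.

By (A.14), the total failure probability is $O(M^{r+3}\varrho^\nu L^{2r+5})\to0$. Under Assumption 6(i), all these bounds hold w.h.p. For a given $\beta$, use the smallest ball that contains it. Its radius satisfies $x\le2|\beta-\beta_0|+1/T$, which proves (A.17).

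Let $\beta^*=\beta_0+\Gamma^{-1}Z$. Since $L^{-2}|Z|\lesssim e_T$, (A.17) yields
$$|\beta^{(k+1)}-\beta^*|\le CL^{-2}|\beta^{(k)}-\beta^*|+Ce_T.$$
The iterates stay within $\varrho$ of $\beta_0$, and $|\hat\beta-\beta^*|\lesssim e_T$ after $\lceil L\rceil$ steps. The last coordinate gives (3.1). Under Assumption 6(i), the event in (3.1) holds w.h.p. ∎

**Proof of Theorem 2.** Condition (1.1) implies $N\ge T^{1/(2s)}$ for large $T$, and it makes the remainder in (3.1) $o(T^{-1/2})$. The $\xi_t$ are bounded and centered, and $\Omega_T\asymp1$. It remains to prove a central limit theorem along any sequence of models in $\mathcal P$.

We use Bernstein's blocks, of length $\lfloor\sqrt T/L\rfloor$, separated by gaps of length $q=\lfloor\sqrt T/L^2\rfloor$. The gaps and the final incomplete block have total variance $o(T)$. The covariances between blocks sum to $O(T\sum_{l\ge q}\alpha(l))=o(T)$.

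The characteristic function of the sum of the blocks differs from that for independent blocks by $O(\sqrt TL\,\alpha(q))$. This tends to zero, because monotonicity and Assumption 4 give $\alpha(q)\le(B/q)^{1/(1-\nu)}$. Each block sum divided by $\sqrt T$ is $O(1/L)$, so Lindeberg's theorem applies. ∎

**Proof of Theorem 3.** Let $N'\ge\max(N,T^{a_0})$, and define
$$\varsigma=\{(16/a_0)N'\log N'\}^{-1/2},\qquad g(x)=x+\varsigma^s\cos(x/\varsigma).$$
We construct two mixtures of models in $\mathcal P$ whose effects differ by $2\varsigma^s$ and whose total variation distance tends to zero.

*Step 1: The models.* First take $r=1$. Let the $Z_{it}$ be i.i.d. normal with variance one and $\tau$-quantile zero. For $\theta_t\in[1,2]$, set
$$y_{it}=g(\theta_t+Z_{it})\quad(i\ge2),\qquad y_{1t}=\delta d_{1t}+g(\theta_t)+Z_{1t}.$$
For large $T$, $g'\in[1/2,3/2]$. This is model (2.1) with unit loadings and $f_{0t}=g(\theta_t)$. For the controls,
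$$H_{it}(v)=\Phi\big(g^{-1}(g(\theta_t)+v)-\theta_t+\Phi^{-1}(\tau)\big).$$
The derivatives of $g$ of orders $1,\dots,m$ are uniformly bounded, and
$$|g^{(m)}(x)-g^{(m)}(y)|\le\varsigma^{s-m}\min(2,|x-y|/\varsigma)\le2|x-y|^{s-m}.$$
By the chain rule, these bounds pass to $g^{-1}$ and to $H_{it}$, with other constants. Also, $h_{it}$ is bounded below. Assumptions 1–5 therefore hold for large $B$.

For $r>1$, append vectors to the control loadings and to the pre-treatment factors. Let them cycle through zero and the unit vectors of $\mathbb R^{r-1}$, and append zeros elsewhere. We take $\theta_t=1$ for $t\le T_0$, so the rank conditions hold. The outcomes change only by known constants, and the argument below is unchanged.

*Step 2: The priors.* Fix a $C^\infty$ density $p$ supported on $[1,2]$. Under mixture $j\in\{0,1\}$, draw the $\theta_t$ with $t>T_0$ independently from the lattice $\pi\varsigma(j+2\mathbb Z)$, with probabilities proportional to $p$. Set $\delta=\delta^{(j)}=-(-1)^j\varsigma^s$.

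On this lattice, $g(\theta)=\theta+(-1)^j\varsigma^s$. Under both mixtures, then, $y_{1t}=\theta_t+Z_{1t}$ after treatment. The mean of the $g^{-1}(y_{it})$ over $i\ge2$ is sufficient for the control data. After centering, each post-treatment period reduces to a pair
$$(\theta_t+N^{-1/2}Z,\ \theta_t+Z'),$$
with $Z$ and $Z'$ independent standard normal. The pre-treatment data have the same law under both mixtures.

*Step 3: The mixtures are close.* Let $\phi$ be the standard normal density, and put
$$F(\theta)=p(\theta)\phi(y-\theta)\cdot\sqrt N\phi(\sqrt N(x-\theta)).$$
The Fourier transform of $p(\cdot)\phi(y-\cdot)$ decays faster than any power, uniformly in $y$. That of the last factor has modulus $e^{-\omega^2/(2N)}$. Splitting their convolution at $|\omega|/2$ gives, for every $q$,
$$|\hat F(\omega)|\le C_q|\omega|^{-q}+Ce^{-\omega^2/(8N)}.$$
By Poisson summation and the choice of $\varsigma$,
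$$2\pi\varsigma\sum_{\theta\in\pi\varsigma(j+2\mathbb Z)}F(\theta)=\sum_{k\in\mathbb Z}(-1)^{jk}\hat F(k/\varsigma)=\hat F(0)+O(T^{-2}),$$
uniformly in $(x,y)$. The same sum with $p$ in place of $F$ is $1+O(T^{-2})$. The two densities of the pair thus differ by $O(T^{-2})$ everywhere. Both put mass $O(T^{-2})$ outside $[-L,L]^2$. Summing over periods, the total variation distance between the mixtures is $O(L^2/T)$.

*Step 4: Conclusions.* For (i), take $N'=N$. Under one of the mixtures, any estimator errs by at least $\varsigma^s$ with probability at least $1/2-o(1)$. Next compare $\delta=0$ with $\delta=cT^{-1/2}$, for fixed factors and small $c$. These Gaussian shifts have total variation distance at most $1/2$. So any estimator errs by $cT^{-1/2}/2$ with probability at least $1/4$ under one of them. Using the larger separation proves (i).

For (ii), take $a_0=1/(2s)$ and $N'=\max(N,T^{a_0})$. Along a subsequence, $\delta^{(1)}-\delta^{(0)}\ge cT^{-1/2}$. Suppose $\check\delta$ satisfied (3.2). The event $\{\check\delta\le\delta^{(0)}\}$ would have probability tending to $1/2$ under mixture $0$. Since $\Omega_T$ is bounded, it would have probability at most $\Phi(-c')+o(1)$ under mixture $1$, for some $c'>0$. This contradicts Step 3. ∎

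**Proof of Theorem 4.** On the likely event in the proof of Theorem 1, the $\hat\xi_t$ are bounded, and
$$|\hat\xi_t-\xi_t|\lesssim L^{-7}+\mathbf 1(|\epsilon_{1t}|\le C\varrho)+\mathbf 1(t\notin\mathcal S).$$
By Lemma 2(i), $T^{-1}\sum_t|\hat\xi_t-\xi_t|\lesssim L^{-7}$ is likely. Replacing $\hat\xi$ by $\xi$ in $\hat\Omega$ then costs $O(KL^{-7})=O(L^{-4})$.

After this replacement, the bias is $O(\sum_l\min(1,l/K)\alpha(l))=o(1)$. Each of the fewer than $2K$ lagged averages has variance $O(K/T)$. Hence $\hat\Omega(\tau,\tau)-\Omega_T=o_p(1)$ uniformly over $\mathcal P$, which proves (i).

Under Assumption 6, the bias is $O(1/K)$. Split each lagged average into residue classes modulo $2K$. Each class has mixing coefficients at most $\alpha(l)$. By the inequality quoted in Lemma 2, each lagged average is w.h.p. within $CL\sqrt{K/T}$ of its mean. A union bound shows that, on the grid, $\hat\Omega$ is w.h.p. within $O(L^{-3})$ entrywise of the covariance matrix of $T^{-1/2}\sum_t\xi_t(\cdot)$.

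Let $W$ be the maximum of $|T^{-1/2}\sum_t\xi_t(\tau)|$ over the grid, and let $W_G$ be its Gaussian analogue. By the w.h.p. form of Theorem 1, the Lipschitz condition and the growth condition,
$$\sup_{\tau\in\mathcal T}\sqrt T|\hat\delta(\tau)-\delta_0(\tau)|=W+o(L^{-1/2})\quad\text{w.h.p.}$$
We now apply three published bounds to the $2T$ coordinates $\pm\xi_t(\tau)$. These are bounded and geometrically mixing, and their normalized sums have variances bounded above and below.

1. By Theorem 1 of Chang, Chen and Wu (2024), the Kolmogorov distance between $W$ and $W_G$ is $O(L^{7/6}T^{-1/9})$.
2. By Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1), $\sup_x\mathbb P(x<W_G\le x+u)\lesssim u\sqrt L$.
3. By Theorem 2 of Chernozhukov, Chetverikov and Kato (2015), changing every covariance by at most $u\le1$ changes the law of $W_G$ by $O(u^{1/3}\log^{2/3}(T/u))$ in Kolmogorov distance.

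The first two bounds show that the law of the supremum is within $o(1)$ of that of $W_G$ in Kolmogorov distance. The third, with $u\asymp L^{-3}$, shows the same w.h.p. for the conditional law that defines $\hat c_p$. The law of $W_G$ is continuous, so $\hat c_p$ lies w.h.p. between its $(p-o(1))$- and $(p+o(1))$-quantiles. This proves (ii). ∎
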